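\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\uA}{u_{\mathsf{A}}}
\newcommand{\uP}{u_{\mathsf{P}}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\bmax}{\beta_{\max}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\kol}[1]{\lVert #1\rVert_{\mathrm{K}}}
\newcommand{\one}[1]{\lVert #1\rVert_{1}}

\title{Learning the Agent's Value Function: A Short Proof of the Sample Complexity Bound in Online Contract Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

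\maketitle

\begin{abstract}
This work concerns a principal who learns a contract from the outcomes produced by agents whose cost and production functions are unknown to her. For identical agents with continuous effort and diminishing returns, Zuo showed that $\widetilde O(1/\eps^6)$ samples suffice to find an $\eps$-optimal contract, whatever the number of outcomes.

We give a short proof of this theorem. It tracks a single convex function: the agent's optimal utility as a function of the contract. An exact formula expresses this function through the outcomes of linear contracts, and a finite difference of it can replace the principal's discontinuous objective. The proof uses no confidence intervals for costs, no approximately incentive-compatible contracts, and no differentiability assumptions. One of its lemmas also gives Zuo's other main result, the Lipschitz continuity of the principal's utility under Rogerson's condition, in a few lines.
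\end{abstract}

\section{Introduction}

In the hidden-action model \cite{holmstrom}, a principal pays an agent according to an outcome that depends randomly on his effort. If she knows his cost and production functions, she can find the cheapest contract that induces each action and then select the best action \cite{grossman}. If she does not, she has to experiment \cite{ho}, and in general the number of experiments is exponential in the number of outcomes \cite{zhu,ai}.

Zuo \cite{zuo} showed that this dependence disappears when agents are identical and effort is continuous with diminishing returns. His algorithm posts linear contracts, reconstructs the agent's actions and their costs, and solves the principal's problem in the reconstructed model. The difficulty is that a small error in the model can change the agent's best response drastically. Most of the analysis is therefore spent following errors through incentive constraints and repairing those constraints afterwards.

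We start from the following question:
\begin{center}
\emph{Can the principal learn a good contract without predicting which action it will induce?}
\end{center}
She can. Let $V(s)$ be the utility that the agent obtains by responding optimally to the contract $s$, and let $\pi$ be the vector of the principal's rewards. Unlike the best response, $V$ is stable under errors in the model, because it is the value of a maximum. Moreover, the slope of $V$ at $s$ in the direction $\pi-s$ is the principal's utility. She can thus estimate $V$ and look for a contract at which the estimate rises most steeply toward $\pi$.

\subsection{Summary of Results}

\paragraph{Continuity of the Principal's Utility}
Theorem~\ref{thm:lipschitz} is the Lipschitz bound of \cite[Theorem~1]{zuo}, with a slightly smaller constant. It follows from a stability lemma for best responses that we need in any case.

\paragraph{Sample Complexity for Identical Agents}
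Our main result is a new proof of the $\widetilde O(1/\eps^6)$ bound of \cite[Theorem~2]{zuo}, stated here as Theorem~\ref{thm:sample}. We keep the benchmark, the independence of the number of outcomes, and the polynomial running time, and we use only part of the original assumptions. The proof has three short lemmas. The one external result it uses is the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, on which the original proof also relies.

\subsection{Organization of Paper}
Section~\ref{sec:model} sets up the model and two consequences of the agent's optimality. Sections~\ref{sec:many} and~\ref{sec:identical} state the two theorems, and Sections~\ref{sec:proofLipschitz} and~\ref{sec:proofSample} prove them. The complete proof of Theorem~\ref{thm:sample} consists of Sections~\ref{sec:abel}, \ref{sec:value} and~\ref{sec:proofSample}. Section~\ref{sec:conclusion} closes the paper.

\subsection{Additional Related Works}
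The closest work is \cite{zuo}, which contains the only earlier proof of Theorem~\ref{thm:sample} that we know. We take from it the sampling scheme, a grid of linear contracts analyzed with DKW, and the insight that these contracts also reveal costs. Chen, Chen, Deng and Huang \cite{chen} obtain polynomial query complexity under different assumptions, using threshold contracts and iterative refinement. Ai, Simchi-Levi and Zhong \cite{ai} use revealed preference to determine the minimax regret for unrestricted agents and a fixed number of outcomes. Antic and Georgiadis \cite{antic} design robust contracts from the exact outcome distributions of finitely many known contracts.

Our tools are classical. The convexity of an agent's value function and its integral representation go back to Myerson \cite{myerson} and Rochet \cite{rochet}; see also Milgrom and Segal \cite{milgrom} and, for linear contracts, the upper envelope of \cite{drt19}. In mechanism design, Hart and Reny \cite{hartreny} express revenue through a directional derivative of the buyer's value function. Moving a contract slightly toward $\pi$ to make it robust appears in \cite{drt21,zhu,chen,zuo,ai}, and is the counterpart of Nisan's discounting argument for auctions (see \cite{hartnisan}). What we add is the use of a finite difference of the estimated value function as the learning objective, and the analysis that results.

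\section{The Model and Preliminaries}
\label{sec:model}

We use the model of \cite{zuo}.

\subsection{Basic Components}
The agent chooses an effort $a\in\cA=[0,A_{\max}]$ at cost $c(a)$, where $c$ is continuous, increasing and convex, and $c(0)=0$. There are $m$ outcomes, worth $0=\pi_1<\dots<\pi_m\le 1$ to the principal. Effort $a$ produces the outcome distribution $f(a)\in\mathbb{R}^m$, which is continuous in $a$. We write
\[
G_j(a)=\sum_{k\ge j}f_k(a),\qquad r(a)=\ip{\pi}{f(a)}.
\]

\paragraph{Contracts}
A contract is a vector $s\in\mathbb{R}^m_{\ge0}$ of payments. A \emph{linear} contract has the form $\beta\pi$ with $\beta\ge0$. The \emph{monotone bounded} contracts form the set
\[
\cS=\{s: 0\le s_1\le\dots\le s_m\le 1\},
\]
which is convex and compact and contains $\pi$.

\paragraph{Utilities}
The agent and the principal receive
\[
\uA(a;s)=\ip{s}{f(a)}-c(a),\qquad \uP(a;s)=\ip{\pi-s}{f(a)}.
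\]
A \emph{best response} to $s$ is a maximizer of $\uA(\cdot\,;s)$. Let $\uP(s)$ be the largest value of $\uP(a;s)$ over best responses $a$. As in \cite{zuo}, the benchmark is $\OPT=\sup_{s\in\cS}\uP(s)$.

\subsection{Repeated Interactions}
The principal knows $\pi$, but neither $c$ nor $f$. To draw a \emph{sample}, she posts a contract and observes an independent outcome from $f(a)$, where $a$ is the agent's best response. She does not observe $a$. Agents are \emph{identical} if $c$ and $f$ are the same in every round.

\subsection{Abel's Lemma}
\label{sec:abel}
For $x,q\in\mathbb{R}^m$, put $\Delta x_j=x_j-x_{j-1}$ with $x_0=0$, and let $\kol{q}=\max_j\bigl|\sum_{k\ge j}q_k\bigr|$ be the Kolmogorov norm. Summation by parts gives $\ip{x}{q}=\sum_j\Delta x_j\sum_{k\ge j}q_k$, so
\begin{equation}
\label{eq:abel}
|\ip{x}{q}|\le\one{\Delta x}\,\kol{q}.
\end{equation}
We have $\one{\Delta s}=s_m\le1$ for $s\in\cS$, and $\one{\Delta x}\le2\one{x}$ for every $x$. If every $G_j$ is $L$-Lipschitz, then $\kol{f(a)-f(b)}\le L|a-b|$.

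\subsection{The Agent's Value Function}
\label{sec:value}
Define $V(s)=\max_{a\in\cA}\uA(a;s)$. Let $a$ and $b$ be best responses to contracts $s$ and $t$. Since $V(t)\ge\uA(a;t)$ and $V(s)\ge\uA(b;s)$,
\begin{equation}
\label{eq:sandwich}
\ip{t-s}{f(a)}\;\le\;V(t)-V(s)\;\le\;\ip{t-s}{f(b)}.
\end{equation}
Under strong concavity, the same comparison shows that $a$ and $b$ are close. Recall that $g$ is $\kappa$-strongly concave, for $\kappa>0$, if $g(a)+\kappa a^2/2$ is concave. If $a$ maximizes such a function on an interval, possibly at an endpoint, then $g(a)-g(b)\ge\kappa(a-b)^2/2$ for every $b$ in the interval. In particular the maximizer is unique.

\begin{lemma}
\label{lem:stable}
Let every $G_j$ be $L$-Lipschitz. If $\uA(\cdot\,;s)$ and $\uA(\cdot\,;t)$ are $\kappa$-strongly concave, their maximizers $a$ and $b$ satisfy $|a-b|\le (L/\kappa)\one{\Delta(t-s)}$.
\end{lemma}

\begin{proof}
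By strong concavity and \eqref{eq:abel},
\begin{align*}
\kappa(a-b)^2&\le[\uA(a;s)-\uA(b;s)]+[\uA(b;t)-\uA(a;t)]\\
&=\ip{t-s}{f(b)-f(a)}\le\one{\Delta(t-s)}\,L|a-b|.\qedhere
\end{align*}
\end{proof}

\section{Continuity of the Principal's Utility}
\label{sec:many}

We first consider agents whose problem is concave under every contract in $\cS$.

\begin{assumption}
\label{ass:cont}
Every $G_j$ is $L$-Lipschitz, and there are constants $0\le\mu<\lambda$ with $G_j''\le\mu$ for all $j$ and $c''\ge\lambda$.
\end{assumption}

\begin{theorem}
\label{thm:lipschitz}
Under Assumption~\ref{ass:cont}, all $s,t\in\cS$ satisfy
\[
|\uP(s)-\uP(t)|\le\left(\frac{4L^2}{\lambda-\mu}+1\right)\one{s-t}.
\]
\end{theorem}

\begin{remark}
The case $\mu=0$ is Rogerson's condition \cite{rogerson} and gives \cite[Theorem~1]{zuo}, where the constant is $4L^2/\lambda+2$. The case $\mu>0$ is the relaxation stated after that theorem. Averaging over agent types preserves the bound, so Zuo's reduction to Lipschitz bandits for heterogeneous agents applies unchanged.
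\end{remark}

\section{Learning Contracts for Identical Agents}
\label{sec:identical}

We now drop Assumption~\ref{ass:cont}. Under a nonlinear contract the agent may then have several best responses, and $\uP$ may be discontinuous.

\begin{assumption}
\label{ass:identical}
Agents are identical, and the following hold for known constants $\lambda,L,\bmax>0$.
\begin{enumerate}
\item The cost $c$ is $\lambda$-strongly convex.
\item Every $G_j$ is $L$-Lipschitz.
\item The expected reward $r$ is concave.
\item The effort $A_{\max}$ is a best response to the linear contract $\bmax\pi$.
\end{enumerate}
\end{assumption}

\begin{remark}
These are the hypotheses of \cite[Theorem~2]{zuo} with three of them omitted: twice differentiability of $c$ and $r$, strict monotonicity of $r$, and the bound $A_{\max}\le L/\lambda$.
\end{remark}

\subsection{Algorithm and Main Result}

For a contract $s$ and $\eta\in(0,1)$, write
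\[
s^\eta=s+\eta(\pi-s).
\]
If $s\in\cS$, then $s^\eta\in\cS$ by convexity. The first stage of Algorithm~\ref{alg:main} builds an estimate $\hat V$ of $V$. The second stage maximizes the increase of $\hat V$ from $s$ to $s^\eta$.

\begin{algorithm}[ht]
\caption{Learning a contract from the agent's value function}
\label{alg:main}
\begin{algorithmic}
\State Input: $\eps,\delta\in(0,1)$. Set
\[
\eta=\frac{\eps}{2},\quad
\xi=\frac{\eps^2}{16(1+2\bmax)},\quad
n=\left\lceil\frac{2\bmax L^2}{\lambda\xi}\right\rceil,\quad
h=\frac{\bmax}{n},\quad
N=\left\lceil\frac{2}{\xi^2}\ln\frac{2n}{\delta}\right\rceil.
\]
\State \emph{First stage.} For $i=0,\dots,n-1$, post the linear contract $ih\pi$ for $N$ rounds, and let $\hat f_i$ be the empirical distribution of the outcomes. Define
\[
\ell_i(s)=\ip{s-ih\pi}{\hat f_i}+h\sum_{k<i}\ip{\pi}{\hat f_k},
\qquad \hat V(s)=\max_{0\le i<n}\ell_i(s).
\]
\State \emph{Second stage.} Find $\hat s\in\cS$ maximizing $\hat V(s^\eta)-\hat V(s)$. Return $\hat s^{\eta}$.
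\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:sample}
Under Assumption~\ref{ass:identical}, with probability at least $1-\delta$, the contract $\hat s^\eta\in\cS$ returned by Algorithm~\ref{alg:main} satisfies
\[
\uP(b;\hat s^\eta)\ge\OPT-\eps\qquad\text{for every best response $b$ to $\hat s^\eta$.}
\]
The algorithm uses $nN=O\bigl(\eps^{-6}\log\frac{2}{\eps\delta}\bigr)$ samples. The implied constant depends only on $\lambda$, $L$ and $\bmax$, and not on $m$.
\end{theorem}

\begin{remark}
The second stage takes polynomial time. For each $i$, maximize $\ell_i(s^\eta)-z$ subject to $s\in\cS$ and $z\ge\ell_k(s)$ for all $k$. These $n$ linear programs are feasible and bounded, and the best of their solutions gives $\hat s$.
\end{remark}

\subsection{Discussion of Result}
The proof in \cite{zuo} passes through twelve lemmas. After estimating the outcome distributions, it builds confidence intervals for the costs and for the agent's utilities, and bounds the loss from rounding actions. It shows that the optimal contract is feasible for a relaxed incentive program at a rounded action, that solutions of these programs are approximately incentive compatible, and that the best one has nearly optimal value. It ends with the conversion of \cite{drt21} from approximate to exact incentive compatibility.

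Two facts replace this chain. First, $V$ is given by an exact formula in which the cost does not appear (Lemma~\ref{lem:formula}). Discretization and sampling then amount to a single perturbation of the input to that formula. Second, a finite difference of $V$ bounds the utility of every competing contract from above and the utility of the returned contract from below (Lemma~\ref{lem:secant}). There are thus no incentive constraints to relax or repair, and the optimal action is never matched to a grid point. Both facts come from \eqref{eq:sandwich}.

\section{Proof of Theorem~\ref{thm:lipschitz}}
\label{sec:proofLipschitz}

\begin{proof}
Put $\kappa=\lambda-\mu$. For $s\in\cS$ we have $\uA''(a;s)=\sum_j\Delta s_j\,G_j''(a)-c''(a)\le-\kappa$. By Lemma~\ref{lem:stable}, the unique best responses $a,b$ to $s,t\in\cS$ satisfy $|a-b|\le(2L/\kappa)\one{s-t}$. Now write
\[
\uP(t)-\uP(s)=\ip{\pi-t}{f(b)-f(a)}+\ip{s-t}{f(a)}.
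\]
Since $\one{\Delta(\pi-t)}\le2$, inequality \eqref{eq:abel} bounds the absolute value of the first term by $2L|a-b|\le(4L^2/\kappa)\one{s-t}$. That of the second is at most $\one{s-t}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sample}}
\label{sec:proofSample}

\paragraph{Step 1: Linear contracts determine $V$.}
For $\beta\in[0,\bmax]$, the function $\uA(\cdot\,;\beta\pi)=\beta r-c$ is $\lambda$-strongly concave. Let $a_\beta$ be its maximizer, and let $F(\beta)=f(a_\beta)$ be the distribution that the principal samples by posting $\beta\pi$.

\begin{lemma}
\label{lem:formula}
The map $F$ is $(L^2/\lambda)$-Lipschitz in the norm $\kol{\cdot}$, and for every contract $s$,
\begin{equation}
\label{eq:formula}
V(s)=\max_{0\le\beta\le\bmax}\left\{\ip{s-\beta\pi}{F(\beta)}+\int_0^\beta\ip{\pi}{F(z)}\,dz\right\}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stable}, $\beta\mapsto a_\beta$ is $(L/\lambda)$-Lipschitz, which gives the first claim. As $a_0=0$ and $a_{\bmax}=A_{\max}$, the intermediate value theorem shows that every action is some $a_\beta$. Hence
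\[
V(s)=\max_\beta\uA(a_\beta;s)=\max_\beta\bigl\{\ip{s-\beta\pi}{F(\beta)}+V(\beta\pi)\bigr\}.
\]
By \eqref{eq:sandwich}, the difference quotient of $\beta\mapsto V(\beta\pi)$ at two points $\beta,\beta'$ lies between $\ip{\pi}{F(\beta)}$ and $\ip{\pi}{F(\beta')}$. Since $F$ is continuous, the derivative is $\ip{\pi}{F(\beta)}$. Integrate, using $V(0)=0$.
\end{proof}

\paragraph{Step 2: The estimate $\hat V$ is uniformly accurate.}
The DKW inequality with Massart's constant \cite{massart} states that the empirical distribution function of $N$ independent samples from any distribution on $\mathbb{R}$ differs from the true one by more than $x>0$ in supremum norm with probability at most $2e^{-2Nx^2}$. Take $x=\xi/2$. By a union bound, with probability at least $1-\delta$ we have $\kol{\hat f_i-F(ih)}\le\xi/2$ for all $i$. We work on this event from now on.

Let $\hat F$ be the step function equal to $\hat f_i$ on the cell $[ih,(i+1)h)$, where the last cell also includes $\bmax$. Since $L^2h/\lambda\le\xi/2$, Lemma~\ref{lem:formula} gives $\kol{\hat F(\beta)-F(\beta)}\le\xi$ for every $\beta$.

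Fix $s\in\cS$ and replace $F$ by $\hat F$ inside the braces of \eqref{eq:formula}. By \eqref{eq:abel}, the expression changes by at most $(1+2\bmax)\xi=\eps^2/16$. For $\beta$ in cell $i$ it becomes
\[
\ip{s-\beta\pi}{\hat f_i}+h\sum_{k<i}\ip{\pi}{\hat f_k}+(\beta-ih)\ip{\pi}{\hat f_i}=\ell_i(s),
\]
so its maximum over $\beta$ is $\hat V(s)$. Therefore
\begin{equation}
\label{eq:uniform}
|\hat V(s)-V(s)|\le\eps^2/16\qquad\text{for all }s\in\cS.
\end{equation}

\paragraph{Step 3: A finite difference of $V$ finds the contract.}
Define
\[
\Phi(s)=\frac{V(s^\eta)-V(s)}{\eta},\qquad
\hat\Phi(s)=\frac{\hat V(s^\eta)-\hat V(s)}{\eta}.
\]

\begin{lemma}
\label{lem:secant}
For every $s\in\cS$ and every best response $b$ to $s^\eta$,
\[
\uP(s)\le\Phi(s)\le\uP(b;s^\eta)+\eta.
\]
\end{lemma}

\begin{proof}
Let $a$ be any best response to $s$. Apply \eqref{eq:sandwich} with $t=s^\eta$ and divide by $\eta$:
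\[
\uP(a;s)\le\Phi(s)\le\ip{\pi-s}{f(b)}=\uP(b;s^\eta)+\eta\ip{\pi-s}{f(b)}.
\]
The last inner product is at most $1$.
\end{proof}

By \eqref{eq:uniform} and $\eta=\eps/2$, we have $|\hat\Phi-\Phi|\le\eps/4$ on $\cS$. Since $\hat s$ maximizes $\hat\Phi$, it maximizes $\Phi$ up to $\eps/2$. Thus, for every $s\in\cS$ and every best response $b$ to $\hat s^\eta$, Lemma~\ref{lem:secant} gives
\[
\uP(b;\hat s^\eta)\;\ge\;\Phi(\hat s)-\frac{\eps}{2}\;\ge\;\Phi(s)-\eps\;\ge\;\uP(s)-\eps.
\]
Take the supremum over $s$. Finally, $n=O(\eps^{-2})$ and $N=O\bigl(\eps^{-4}\log\frac{2}{\eps\delta}\bigr)$, which proves Theorem~\ref{thm:sample}.\qed

\section{Conclusion and Discussion}
\label{sec:conclusion}

The proof separates the two parts of the learning problem. Step~3 uses nothing from Assumption~\ref{ass:identical}: for any agent who has best responses, a uniform $O(\eps^2)$ estimate of $V$ on $\cS$ yields an $\eps$-optimal contract. Diminishing returns and continuous effort serve only to make $V$ recoverable from a one-parameter family of experiments.

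The argument also covers the outcome space $[0,1]$, with $\pi(y)=y$, with $\cS$ the nondecreasing maps $[0,1]\to[0,1]$, and with $\Pr[Y\ge y\mid a]$ being $L$-Lipschitz in $a$ for each $y$. Indeed, the proof of Theorem~\ref{thm:sample} applies \eqref{eq:abel} only to scalar multiples of elements of $\cS$. For $s\in\cS$ and distributions $P,Q$, the required bound follows from
\[
\int s\,d(P-Q)=\int_0^1(P-Q)(\{s>z\})\,dz,
\]
because each set $\{s>z\}$ is an upper interval. The second stage remains finite, since $\hat V(s)$ depends only on the values of $s$ at the observed outcomes. The continuity in the outcome that \cite{zuo} suggests for this extension is therefore not needed.

Two limitations of the original theorem remain. We do not know whether the exponent $6$ is optimal, and when $\bmax>1$ the learning phase posts contracts that pay more than the outcome is worth.

\begin{thebibliography}{99}

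\bibitem{ai}
R.~Ai, D.~Simchi-Levi, and H.~Zhong.
Minimax-optimal online contract design with unrestricted bounded contracts.
arXiv:2609.20353, 2026.

\bibitem{antic}
N.~Antic and G.~Georgiadis.
Robust contracts: A revealed preference approach.
Working paper, 2022.

\bibitem{chen}
Y.~Chen, Z.~Chen, X.~Deng, and Z.~Huang.
Are bounded contracts learnable and approximately optimal?
arXiv:2402.14486, 2024.

\bibitem{drt19}
P.~D\"utting, T.~Roughgarden, and I.~Talgam-Cohen.
Simple versus optimal contracts.
In \emph{ACM Conference on Economics and Computation}, 369--387, 2019.

\bibitem{drt21}
P.~D\"utting, T.~Roughgarden, and I.~Talgam-Cohen.
The complexity of contracts.
\emph{SIAM Journal on Computing}, 50(1):211--254, 2021.

\bibitem{grossman}
S.~J. Grossman and O.~D. Hart.
An analysis of the principal-agent problem.
\emph{Econometrica}, 51(1):7--45, 1983.

\bibitem{hartnisan}
S.~Hart and N.~Nisan.
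The root of revenue continuity.
arXiv:2507.15735, 2025.

\bibitem{hartreny}
S.~Hart and P.~J. Reny.
Maximal revenue with multiple goods: Nonmonotonicity and other observations.
\emph{Theoretical Economics}, 10(3):893--922, 2015.

\bibitem{ho}
C.-J. Ho, A.~Slivkins, and J.~W. Vaughan.
Adaptive contract design for crowdsourcing markets: Bandit algorithms for repeated principal-agent problems.
In \emph{ACM Conference on Economics and Computation}, 359--376, 2014.

\bibitem{holmstrom}
B.~Holmstr\"om.
Moral hazard and observability.
\emph{Bell Journal of Economics}, 10(1):74--91, 1979.

\bibitem{massart}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Annals of Probability}, 18(3):1269--1283, 1990.

\bibitem{milgrom}
P.~Milgrom and I.~Segal.
Envelope theorems for arbitrary choice sets.
\emph{Econometrica}, 70(2):583--601, 2002.

\bibitem{myerson}
R.~B. Myerson.
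Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem{rochet}
J.-C. Rochet.
A necessary and sufficient condition for rationalizability in a quasi-linear context.
\emph{Journal of Mathematical Economics}, 16(2):191--200, 1987.

\bibitem{rogerson}
W.~P. Rogerson.
The first-order approach to principal-agent problems.
\emph{Econometrica}, 53(6):1357--1367, 1985.

\bibitem{zhu}
B.~Zhu, S.~Bates, Z.~Yang, Y.~Wang, J.~Jiao, and M.~I. Jordan.
The sample complexity of online contract design.
arXiv:2211.05732, 2022.

\bibitem{zuo}
S.~Zuo.
Harnessing the continuous structure: Utilizing the first-order approach in online contract design.
arXiv:2403.07143, first posted 2024.
Theorems~1 and~2 appear as Theorems~5 and~4 in the version titled \emph{New perspectives in online contract design}.

\end{thebibliography}

\end{document}
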